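# Monotone operators with piecewise linear graphs and no piecewise linear-quadratic representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximal monotone operator on $\mathbb R^n$ with a linear graph is a subdifferential plus an antisymmetric matrix, and it has an auto-conjugate representation that is quadratic on its domain. We show that the piecewise linear-quadratic versions of both statements fail for graphs that are finite unions of polyhedra, even if auxiliary variables are allowed. A monotone homeomorphism of the plane, made of four affine maps, has no convex representation that is polynomial on each of finitely many polyhedra.

We then show that every dimension contains new building blocks. For each $n\ge2$ we construct a piecewise polyhedral maximal monotone operator on $\mathbb R^n$ that cannot be assembled from monotone linear relations, subdifferentials of convex piecewise linear-quadratic functions, and piecewise polyhedral maximal monotone operators of lower dimension. The first two kinds of blocks may have any dimension. The assembly may use any finite number of sums, products, inverses, linear compositions and eliminations of variables.

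## 1 Introduction

We study two questions about a maximal monotone operator whose graph is a finite union of polyhedra. Can it be decomposed into simpler operators of the same kind? Can it be represented by a convex function of the matching kind, namely a piecewise linear-quadratic (PLQ) function?

The model is a monotone matrix. Its symmetric part is the gradient of a convex quadratic function $q$, and the remainder $S$ is antisymmetric. The function $q(x)+q^*(x^*-Sx)$ is then an auto-conjugate representation of the matrix [9].

Nonlinear versions of the decomposition were introduced by Asplund in 1970 [1] and by Borwein and Wiersma in 2007 [6]. Krauss [10] represented arbitrary maximal monotone operators by saddle functions in 1985, and Fitzpatrick [8] represented them by convex functions in 1988. Svaiter [17] proved that auto-conjugate representations exist. Formulas for them are due to Penot and Zălinescu [13] and to Bauschke and Wang [3].

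For linear graphs in $\mathbb R^n\times\mathbb R^n$, Yao [18] answered both questions. Every maximal monotone linear relation has a Borwein-Wiersma decomposition, and the formulas of [3] and [13] give one function, which is quadratic on a subspace [18, Theorems 4.4.1, 7.3.9 and 7.3.11]. Infinite-dimensional versions appear in [4, 5].

A maximal monotone graph that is convex is affine [18, Proposition 4.4.5], so finite unions of polyhedra are the next case. Li, Rockafellar and Sun [11] recently proved that this class is closed under sums, linear compositions and elimination of variables whenever the resulting graph is nonempty. Its standard members come from matrices, convex PLQ functions and PLQ saddle functions. Moreover, a subdifferential is piecewise polyhedral exactly when its potential is PLQ. One might therefore expect the standard members to generate the class, and every member to have a PLQ representation. We have not found these questions settled in the literature. Both answers are negative.

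The paper is arranged as follows.

Section 2 collects definitions and elementary facts.

Section 3 shows that, for PLQ and linear building blocks, the two questions are equivalent. It then proves the first main result: *the maximal monotone operator*
$$A_2(x,y)=\big(\max\{x-2|y|,\ 4x-4|y+2|\},\ y\big) \tag{1.1}$$
*has no convex representation that is polynomial on each of finitely many polyhedra.*

Section 4 proves the second main result: *for every $n\ge2$, some piecewise polyhedral maximal monotone operator on $\mathbb R^n$ cannot be assembled from monotone linear relations, subdifferentials of convex PLQ functions, and piecewise polyhedral maximal monotone operators in dimension less than $n$.* The proof borrows two ideas from foliation theory, holonomy and the growth of leaves (see, e.g., [14]), but uses no theorem from that subject.

Both results concern the whole unbounded graph. Section 5 lists what is left open.

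We write $Z_n=\mathbb R^n\times\mathbb R^n$. For $z=(x,x^*)\in Z_n$ and a function $h$ on $Z_n$, we set
$$c(z)=\langle x,x^*\rangle,\qquad z^\intercal=(x^*,x),\qquad h^\intercal(z)=h(z^\intercal).$$
The linear part of an affine map $V$ is denoted by $V'$, and $t^+=\max\{t,0\}$. Polyhedra are closed and convex.

## 2 Auxiliary results

### 2.1 Definitions

A set $G\subset Z_n$ is *monotone* if $c(z-z')\ge0$ for all $z,z'\in G$. We often use the identity
$$c\big((1-w)z+wz'\big)=(1-w)c(z)+wc(z')-w(1-w)c(z-z'). \tag{2.1}$$

**Definition 2.1.1** A set is *piecewise polyhedral* if it is a finite union of polyhedra. An operator is piecewise polyhedral if its graph is. A proper function is *piecewise polynomial* if its domain is a finite union of polyhedra, on each of which it agrees with a polynomial. It is *PLQ* if these polynomials have degree at most two.

**Definition 2.1.2** A *representation* of $A\colon\mathbb R^n\rightrightarrows\mathbb R^n$ is a convex function $h\colon Z_n\to\left]-\infty,+\infty\right]$ with $h\ge c$ and $\{h=c\}=\operatorname{gra}A$. It is *auto-conjugate* if $h^{*\intercal}=h$.

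**Fact 2.1.3**

(i) *Sums, affine substitutions, conjugates and partial minimizations of convex PLQ functions are convex and PLQ whenever they are proper. A convex PLQ function that is bounded below attains its infimum.*

(ii) *A proper lower semicontinuous convex function $f$ is PLQ if and only if $\partial f$ is piecewise polyhedral.*

*Proof.* See [16, 10.22, 11.14, 11.16, 11.32 and 12.30]. ■

**Fact 2.1.4** *For proper lower semicontinuous convex $f$ and $g$, the proximal average*
$$P(f,g)(z)=\inf_v\big\{\tfrac12f(z+v)+\tfrac12g(z-v)+\tfrac12\|v\|^2\big\}$$
*is proper, lower semicontinuous and convex, and $P(f,g)^*=P(f^*,g^*)$.*

*Proof.* See [2, Section 5]. ■

**Definition 2.1.5** A map is *semilinear* if its domain is a finite union of sets, each described by finitely many strict or weak affine inequalities, on each of which the map is affine. Continuity is not required.

Compositions of semilinear maps are semilinear. A semilinear map on an open set is locally affine off finitely many hyperplanes. On a half-line it is eventually affine.

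**Lemma 2.1.6** *A piecewise polyhedral set $R\subset\mathbb R^a\times\mathbb R^b$ contains the graph of a semilinear map defined on the whole projection of $R$ to $\mathbb R^a$.*

*Proof.* For one polyhedron, choose the last $b$ coordinates successively. By Fourier-Motzkin elimination, each ranges over an interval whose finite endpoints are piecewise affine in the earlier coordinates. Take the point of that interval nearest to $0$. For a finite union, use the first polyhedron whose fibre is nonempty. ■

### 2.2 Null pairs

**Definition 2.2.1** Points $z,z'\in Z_n$ form a *null pair* if $c(z-z')=0$. A *null chain of length $N$* is a sequence $z_0,\dots,z_N$ whose consecutive terms form null pairs. A set is *totally null* if any two of its points form a null pair.

**Lemma 2.2.2** *Let $h\ge c$ be convex and let $h(g)=c(g)$. Then*
$$h(z)\ge c(z)-c(z-g)=c(g)+\langle g^\intercal,z-g\rangle,\qquad\forall z. \tag{2.2}$$
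*In particular, $g^\intercal\in\partial h(g)$, and $\{h=c\}$ is monotone.*

*Proof.* For $0<w<1$ we have $c((1-w)g+wz)\le(1-w)c(g)+wh(z)$. Apply (2.1), divide by $w$, and let $w\to0$. ■

**Lemma 2.2.3** *Let $O\subset\mathbb R^r$ be nonempty and open. Let $U,V\colon\mathbb R^r\to Z_n$ be affine maps that send $O$ into one monotone set, with $c(U(s)-V(s))=0$ on $O$. Then*
$$c\circ U'=c\circ V'\qquad\text{and}\qquad c\big(U(s)-V(t)\big)=c\big(U'(s-t)\big),\quad\forall s,t.$$

*Proof.* The polynomial $c(U(s)-V(t))$ has degree at most two. It is nonnegative on $O\times O$ and zero on the diagonal, so its gradient also vanishes on the diagonal. Hence it is a quadratic form in $s-t$. Comparing the terms quadratic in $s$, and then those quadratic in $t$, identifies this form with $c\circ U'$ and with $c\circ V'$. ■

### 2.3 Assembling operators

One definition covers the usual finite operations on monotone operators. It is the power-conserving interconnection of network theory; compare [7].

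**Definition 2.3.1** An affine subspace $\Lambda\subset Z_n\times Z_{m_1}\times\dots\times Z_{m_k}$ is a *link* if any two of its points $(z,u_1,\dots,u_k)$ and $(z',u_1',\dots,u_k')$ satisfy
$$c(z-z')=\sum_{i=1}^kc(u_i-u_i'). \tag{2.3}$$
We say that $A$ is *assembled from* the *blocks* $B_1,\dots,B_k$ if, for some link $\Lambda$,
$$\operatorname{gra}A=\big\{z\mid(z,u_1,\dots,u_k)\in\Lambda\text{ for some }u_i\in\operatorname{gra}B_i\big\}.$$

**Remark 2.3.2** The sum $B_1+B_2$ comes from the link $x=x_1=x_2$, $x^*=x_1^*+x_2^*$. The composition $x\mapsto L^*B_1(Lx+a)+b$ comes from $x_1=Lx+a$, $x^*=L^*x_1^*+b$. Elimination of a variable $y$ comes from $u_1=((x,y),(x^*,0))$. Products, inverses and partial inverses come from permutations of coordinates.

Eliminating intermediate variables from a system of links gives another link. Thus any finite succession of these operations is a single assembly.

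The monotone operator of a closed proper convex-concave function is a partial inverse of a subdifferential [15, Theorem 37.5]. If it is piecewise polyhedral, Fact 2.1.3(ii) shows that it is assembled from the subdifferential of a convex PLQ function.

## 3 Auto-conjugates

### 3.1 Decomposition and representation

The following equivalence combines known constructions [3, 9, 10]. We check that they preserve the PLQ property.

**Proposition 3.1.1** *Let $A\colon\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. The following are equivalent.*

(i) *$A$ has a PLQ representation.*

(ii) *$A$ has an auto-conjugate PLQ representation.*

(iii) *There is a convex PLQ function $f$ on $\mathbb R^{2n}$ such that, with $S(x,y)=\frac12(y,-x)$,*
$$x^*\in Ax\quad\Leftrightarrow\quad(\exists y)\ \ (x^*,0)\in(\partial f+S)(x,y).$$

(iv) *$A$ is assembled from monotone linear relations and subdifferentials of convex PLQ functions.*

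*Proof.* "(i)⇒(ii)": Let $h$ be a PLQ representation and put $k=P(h,h^{*\intercal})$. By Facts 2.1.3 and 2.1.4, $k$ is PLQ and $k^{*\intercal}=P(h^{*\intercal},h)=k$. The Fenchel-Young inequality gives $k\ge c$.

For $g\in\operatorname{gra}A$, Lemma 2.2.2 gives $h^*(g^\intercal)=c(g)$, and therefore $k(g)\le c(g)$. The monotone set $\{k=c\}$ thus contains $\operatorname{gra}A$, and equals it by maximality.

"(ii)⇒(iii)": Let $h$ be the representation and put $f=\frac12h$. The right side of (iii) defines a monotone operator. Its graph contains $\operatorname{gra}A$: take $y=x^*$ and use $(x^*,x)\in\partial h(x,x^*)$. Maximality gives equality.

"(iii)⇒(iv)": See Remark 2.3.2.

"(iv)⇒(i)": Each block $B_i$ has a PLQ representation $h_i$, namely $c+\iota_{\operatorname{gra}B_i}$ for a linear relation and $f(x)+f^*(x^*)$ for $\partial f$. By (2.3), the function $c(z)-\sum_i c(u_i)$ is affine on $\Lambda$. Hence
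$$h(z)=\inf\Big\{c(z)+\sum_i\big(h_i(u_i)-c(u_i)\big)\ \Big|\ (z,u_1,\dots,u_k)\in\Lambda\Big\}$$
is convex and PLQ, with $h\ge c$. The infimum is attained when finite, so $\{h=c\}=\operatorname{gra}A$. ■

### 3.2 Spirals

**Definition 3.2.1** A *spiral* in a monotone set $G$ consists of affine maps $V_1,\dots,V_4\colon[0,\infty[\ \to G$ and a number $\alpha>0$ such that
$$V_1(t),\ V_2(t),\ V_3(t),\ V_4(t),\ V_1(t+\alpha)$$
is a null chain for every $t\ge0$. Its *weight* is $\theta=c(V_1(1)-V_1(0))$.

A spiral determines the values of a representation on two ruled surfaces. When the weight is positive, these surfaces lie too close together at infinity to be separated by finitely many planes.

**Theorem 3.2.2** *Let $h\colon Z_n\to\left]-\infty,+\infty\right]$ be convex with $h\ge c$. If $\{h=c\}$ contains a spiral of positive weight, then $h$ is not piecewise polynomial.*

*Proof.* Write $V_i(t)=z_i+td_i$. By Lemmas 2.2.2 and 2.2.3, $c(d_i)=\theta$ for all $i$, and
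$$\begin{aligned}
c(V_1(s)-V_2(t))=c(V_3(s)-V_2(t))=c(V_3(s)-V_4(t))&=\theta(s-t)^2,\\
c(V_1(s)-V_4(t))&=\theta(s-\alpha-t)^2.
\end{aligned}\tag{3.1}$$

*Step 1: bounds on $h$ between the first and third rays.* For $s>\alpha$, $t>0$ and $0<w<1$, put $a=(1-w)s$ and $b=wt$. The point
$$\Phi=(1-w)V_1(s)+wV_3(t)=(1-w)z_1+wz_3+ad_1+bd_3$$
depends affinely on $(a,b,w)$. By convexity, $h(\Phi)$ is at most
$$U:=(1-w)c(V_1(s))+wc(V_3(t))=\theta\Big(\frac{a^2}{1-w}+\frac{b^2}{w}\Big)+\text{an affine function of }(a,b,w). \tag{3.2}$$
The minorant in (2.2) is affine. So, for every $g\in\{h=c\}$,
$$h(\Phi)\ge U-(1-w)c(V_1(s)-g)-wc(V_3(t)-g).$$
Take $g=V_2((1-w)s+wt)$, and then $g=V_4((1-w)(s-\alpha)+wt)$. By (3.1),
$$0\le U-h(\Phi)\le\theta w(1-w)\min\big\{(s-t)^2,\ (s-t-\alpha)^2\big\}. \tag{3.3}$$

*Step 2: a single polynomial piece.* Suppose that $h$ is piecewise polynomial. Pull its polyhedra back by $\Phi$. They are described by finitely many nonconstant affine functions $\lambda a+\mu b+\nu w+\kappa$. Choose $w_0\in\left]0,1\right[$ so that each of these functions satisfies
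$$\lambda(1-w_0)+\mu w_0\ne0\ \text{ if }(\lambda,\mu)\ne(0,0),\qquad \nu w_0+\kappa\ne0\ \text{ otherwise}.$$
Only finitely many values of $w_0$ are excluded. For small $\varepsilon>0$ and large $R$, we have $s>\alpha$ and none of these functions vanishes on the connected set
$$O=\big\{(s,t,w)\mid t>R,\ |s-t|<\varepsilon t,\ |w-w_0|<\varepsilon\big\}.$$
Since $h(\Phi)$ is finite there, it equals one polynomial $p(a,b,w)$ throughout $O$.

*Step 3: the contradiction.* Fix $w$ with $|w-w_0|<\varepsilon$. Then $U-p$ is a polynomial in $(s,t)$. By (3.3), it grows at most quadratically on an unbounded open sector, so its degree is at most two.

For fixed $t>\max\{R,\alpha/\varepsilon\}$, it is nonnegative on the interval $|s-t|<\varepsilon t$ and vanishes at the two interior points $s=t$ and $s=t+\alpha$. It therefore vanishes identically. Thus $p=U$ on an open set of points $(a,b,w)$. This is impossible, because $\partial^2U/\partial b^2=2\theta/w$ by (3.2). ■

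### 3.3 The first main result

**Theorem 3.3.1** *The map $A_2$ in (1.1) is a maximal monotone, piecewise affine, bi-Lipschitz homeomorphism of $\mathbb R^2$. It has no piecewise polynomial representation. In particular, it has none of the properties in Proposition 3.1.1.*

*Proof.* Let $\varphi$ be the first component of $A_2$. The linear parts of the four affine pieces are $(x,y)\mapsto(m^2x+2my,\ y)$ with $m\in\{\pm1,\pm2\}$. Their quadratic forms are $(mx+y)^2\ge0$. Hence the continuous map $A_2$ is monotone, and so maximal monotone. It is a bi-Lipschitz homeomorphism because $\varphi$ is Lipschitz and has slope $1$ or $4$ in $x$.

For $t\ge0$, consider the following points.

| $i$ | $p_i(t)$ | $\varphi(p_i(t))$ |
|---|---|---|
| 1 | $(-2t,\ 0)$ | $-2t$ |
| 2 | $(4t+8,\ 6t+8)$ | $-8t-8$ |
| 3 | $(t+3,\ -2)$ | $4t+12$ |
| 4 | $(4t+16,\ -6t-28)$ | $-8t-40$ |

Along $p_1(t),p_2(t),p_3(t),p_4(t),p_1(t+6)$, the increments $(\Delta x,\Delta y,\Delta\varphi)$ are
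$$(6t+8)(1,1,-1),\quad(3t+5)(-1,-2,4),\quad(3t+13)(1,-2,-4),\quad(6t+28)(-1,1,1).$$
Each satisfies $\Delta x\,\Delta\varphi+(\Delta y)^2=0$. Thus $V_i=(p_i,A_2p_i)$ is a spiral with $\alpha=6$ and weight $4$. Apply Theorem 3.2.2. ■

**Remark 3.3.2** Dimension two is the least possible. Every maximal monotone operator on $\mathbb R$ is a subdifferential, so Fact 2.1.3 gives a PLQ representation when its graph is piecewise polyhedral.

It also matters that the pieces are polyhedra. The Fitzpatrick function of $A_2$ is the maximum of the finitely many PLQ functions $(c+\iota_P)^{*\intercal}$, where $P$ runs through the polyhedra of the graph. It is therefore quadratic on finitely many regions if curved boundaries are allowed.

The obstruction has a consequence for strongly monotone operators on bounded sets: no bound on the size of a PLQ representation can depend only on the number of affine pieces.

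**Corollary 3.3.3** *For every $N$, the following holds for all sufficiently small $\varepsilon>0$. If a lower semicontinuous convex function $h\ge c$ equals $c$ at all points $(p,A_2p+\varepsilon p)$ with $\|p\|\le1/\varepsilon$, then $\operatorname{gra}\partial h$ is not a union of $N$ polyhedra.*

*Proof.* Otherwise take $\varepsilon_k\to0$ and corresponding functions $h_k$. Each $J_k=(\operatorname{Id}+\partial h_k)^{-1}$ is a nonexpansive selection of $N$ nonexpansive affine maps. For fixed $p$ and large $k$, Lemma 2.2.2 gives $J_k(z_k+z_k^\intercal)=z_k$, where $z_k=(p,A_2p+\varepsilon_kp)$.

Pass to a subsequence along which $J_k\to J$ locally uniformly, and along which each of the $N$ affine maps either converges or escapes to infinity uniformly on bounded sets. Then $J$ is a continuous selection of finitely many affine maps, hence piecewise affine. It is also a nonexpansive gradient of a convex function.

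By Moreau's characterization of proximal maps [12], $J=(\operatorname{Id}+\partial h)^{-1}$ for a proper lower semicontinuous convex $h$. By Fact 2.1.3(ii), $h$ is PLQ. In the limit, $z^\intercal\in\partial h(z)$ for all $z\in\operatorname{gra}A_2$. This is all that the proof of "(ii)⇒(iii)" in Proposition 3.1.1 uses. So $A_2$ satisfies (iii), contrary to Theorem 3.3.1. ■

## 4 Operators that cannot be assembled from lower dimensions

By (2.3), a null pair of an assembled operator induces a null pair in every monotone block. We add further null chains to the spiral of $A_2$ so that a single block has to carry all of them. First we bound what a block of low dimension can carry.

### 4.1 Growth of null chains

Fix $r\ge1$. The *direction space* of a polyhedron is the linear subspace parallel to its affine hull. Call a polyhedron in $Z_m$ *thin* if its direction space contains no $r$-dimensional subspace on which $c$ is positive definite.

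**Proposition 4.1.1** *Let $B$ be a piecewise polyhedral maximal monotone operator on $\mathbb R^m$, with $m\le r+1$. There are an integer $\kappa$ and a countable union $\Sigma$ of thin polyhedra with the following property. For $u\in\operatorname{gra}B\setminus\Sigma$, the points joined to $u$ by null chains in $\operatorname{gra}B$ of length at most $N$ are covered by $2\kappa N+1$ totally null sets.*

*Proof.* With $J=(\operatorname{Id}+B)^{-1}$, Minty's parametrization $v\mapsto(Jv,v-Jv)$ is a piecewise affine homeomorphism from $\mathbb R^m$ onto $\operatorname{gra}B$; see [11, Lemmas 2.3 and 2.4]. Choose a finite hyperplane arrangement such that it is affine on each closed chamber. Call the images of these chambers *cells*, and let $\kappa$ be their number.

On the direction space of a cell $P$, the form $c$ is positive semidefinite. Let $K_P$ be its kernel. The *plaques* of $P$ are the sets $P\cap(u+K_P)$ with $u\in P$. Two points of $P$ form a null pair exactly when they lie in the same plaque.

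*Step 1: the exceptional set.* Start with all faces of cells of dimension at most $m-2$, and all faces of dimension $m-1$ on whose direction space $c$ is degenerate. On each of these, $c$ has rank at most $m-2\le r-1$, so they are thin.

If $E$ is thin and $P$ is a cell, then $P\cap((E\cap P)+K_P)$ is thin, because adding $K_P$ does not increase the rank of $c$. Apply this operation repeatedly in all possible ways, and let $\Sigma$ be the union of the countably many polyhedra obtained. Every plaque that meets $\Sigma$ is contained in $\Sigma$.

*Step 2: a plaque outside $\Sigma$ meets at most two other plaques.* Let $\Pi$ be such a plaque of $P$. It can meet another plaque only at a relative boundary point $u$ of $P$. Since $u\notin\Sigma$, this point lies in the relative interior of a facet on whose direction space $c$ is positive definite.

That direction space meets $K_P$ only in $0$. Hence $\dim K_P\le1$, and $\Pi$ is either $\{u\}$ or a segment or half-line with endpoint $u$. There are thus at most two such points $u$. Each belongs to exactly one other cell, and so to exactly one plaque of another cell.

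*Step 3: counting.* Let $u,u'\in\operatorname{gra}B$ be a null pair. By (2.1), every point of $[u,u']$ is monotonically related to $\operatorname{gra}B$. Maximality gives $[u,u']\subset\operatorname{gra}B$. The part of this segment in any one cell lies in a single plaque. So $u$ and $u'$ are joined by a path of at most $\kappa$ successively intersecting plaques.

A null chain of length $N$ starting outside $\Sigma$ therefore stays within $\kapp N$ steps of a fixed plaque through its initial point. By Step 2, there are at most $2\kappa N+1$ such plaques. ■

### 4.2 Constructing the operator

Let $n\ge3$ and $r=n-2$. Write points of $\mathbb R^n$ as
$$q=(x,y,\eta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{r-1}\times\mathbb R.$$
Put $\sigma=r+22$, and define
$$Mq=(A_2(x,y),\eta,0),\qquad s(q)=(y-x-\sigma,\eta)\in\mathbb R^r.$$
The map $M$ is continuous and monotone. For $x\le0\le y$ we have $A_2(x,y)=(x-2y,y)$. Hence two points $q,q'$ over this quadrant satisfy
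$$\langle q-q',Mq-Mq'\rangle=\|s(q)-s(q')\|^2. \tag{4.1}$$

Define the polyhedron $C=\{q\mid\zeta\le\psi(x,y)\}$, where
$$\psi(x,y)=\min_{i\in\{0,\dots,r+1\}}\big\{i(i+1)-(2i+1)y\big\}-\big(|y-x-\sigma|-20\big)^+.$$
For $j=1,\dots,r+1$, put
$$\tau_j(q)=60(\zeta+2jy-j^2)+20.$$
Taking $i=j-1$ and $i=j$ in the minimum gives
$$\tau_j(q)\le20+60\big(\zeta-\psi(x,y)\big)-60|y-j|-60\big(|s_1(q)|-20\big)^+. \tag{4.2}$$
If $q\in C$ and $\tau_j(q)\ge0$, it follows that $|y-j|\le\frac13$ and $|s_1(q)|\le20+\frac13$. Consequently,
$$q\in C,\ \tau_j(q)\ge0\quad\Rightarrow\quad x<0<y\ \text{ and }\ \tau_i(q)<0\ \ (i\ne j). \tag{4.3}$$

On $\mathbb R^r$, consider the affine functions
$$\ell_1(s)=s_1,\qquad\ell_j(s)=s_1\cos1+s_j\sin1\quad(2\le j\le r),\qquad\ell_{r+1}(s)=s_1-\sqrt2.$$
Each has a gradient of norm one. Let $\rho_j$ be the reflection in $\{\ell_j=0\}$, and let $\lambda_j(q)=\ell_j(s(q))$. The functions
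$$F_j=\tfrac12\big(|\lambda_j|+\tau_j^+\big)^2$$
are finite, convex and PLQ. With $N_C$ the normal cone operator of $C$, set
$$D_j=\partial F_j-\lambda_j\nabla\lambda_j,\qquad A_n=M+\sum_{j=1}^{r+1}D_j+N_C. \tag{4.4}$$

By the chain rule, $D_j(q)=\{0\}$ when $\tau_j(q)<0$. Also, $a\nabla\lambda_j+b\nabla\tau_j\in D_j(q)$ in each of the following cases:
$$\begin{aligned}
&\tau_j(q)=0,\quad a=0,\quad0\le b\le|\lambda_j(q)|;\\
&\lambda_j(q)=0,\quad|a|\le\tau_j(q),\quad b=\tau_j(q).
\end{aligned}\tag{4.5}$$

**Proposition 4.2.1** *The operator $A_n$ is piecewise polyhedral and maximal monotone.*

*Proof.* It is a finite sum of piecewise polyhedral operators, hence piecewise polyhedral. By (4.3), $C$ is covered by the open sets
$$O_0=\{\tau_i<0\ \ \forall i\},\qquad O_j=\{x<0<y,\ \ \tau_i<0\ \ \forall i\ne j\}.$$
Put $T=M+\sum_jD_j$. On $O_0$ we have $T=M$. On $O_j$ we have $T=M+D_j$, and for $\xi\in Tq$, $\xi'\in Tq'$, (4.1) gives
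$$\langle q-q',\xi-\xi'\rangle\ge\|s(q)-s(q')\|^2-\big(\lambda_j(q)-\lambda_j(q')\big)^2\ge0.$$
Subdivide a segment in $C$ into equal parts, each lying in one of these open sets. Choose values of $T$ at the intermediate points and add the inequalities. This shows that $T$ is monotone on $C$. Hence $A_n$ is monotone.

For large $\gamma$, the function $\frac\gamma2\|\cdot\|^2+\sum_j(F_j-\frac12\lambda_j^2)+\iota_C$ is convex. Then $A_n+\gamma\operatorname{Id}$ is the sum of its subdifferential and the continuous monotone map $M$, and so is maximal monotone [16, 12.44]. A proper monotone extension of $A_n$ would give one of $A_n+\gamma\operatorname{Id}$. Thus $A_n$ is maximal. ■

For $p\in\mathbb R^2$ and $\eta\in\mathbb R^{r-1}$, define
$$L(p,\eta)=(q,Mq),\qquad q=(p,\eta,\psi(p)-1).$$
By (4.2), all $\tau_j(q)$ are negative, so $L(p,\eta)\in\operatorname{gra}A_n$. With $p_1$ from Theorem 3.3.1, put
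$$H=\{s\in\mathbb R^r\mid s_1>-\sigma\},\qquad W(s)=L\Big(p_1\big(\tfrac{s_1+\sigma}2\big),(s_2,\dots,s_r)\Big)\quad(s\in H).$$
The first component $q$ of $W(s)$ satisfies $s(q)=s$ and $x<0=y$. By (4.1),
$$c\big(W(s)-W(s')\big)=\|s-s'\|^2. \tag{4.6}$$

**Definition 4.2.2** The *moves* are the translation $\rho_0(s)=s+12e_1$ on $H$, and the reflections $\rho_j$, $1\le j\le r+1$, on the open sets
$$H_j=\big\{s\mid|s_1|<20,\ |(\rho_js)_1|<20,\ |\ell_j(s)|<20\big\}\subset H.$$

**Proposition 4.2.3** *For each move $\rho$ and each $s$ in its domain, $W(s)$ and $W(\rho s)$ are joined by a null chain in $\operatorname{gra}A_n$ of length at most $7$. Its terms can be chosen as semilinear functions of $s$.*

*Proof.* For $\rho_0$, apply $L(\cdot,\eta)$ to $p_1(t),p_2(t),p_3(t),p_4(t),p_1(t+6)$, where $t=(s_1+\sigma)/2$ and $\eta=(s_2,\dots,s_r)$.

Now fix $j\ge1$. For $|s_1|\le20$ and $0\le\tau\le20$, let $q$ be the point with $s(q)=s$, $y=j$ and $\tau_j(q)=\tau$. Then
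$$\zeta=-j^2+\tfrac{\tau-20}{60}\le-j^2=\psi(x,j),$$
so $q\in C$ and (4.3) applies. Write
$$[s,\tau,a,b]=(q,\ Mq+a\nabla\lambda_j+b\nabla\tau_j).$$
By (4.1), the value of $c$ on the difference of two such points is
$$\|\Delta s\|^2+\Delta\ell_j\,\Delta a+\Delta\tau\,\Delta b. \tag{4.7}$$

For $s\in H_j$, put $d=\ell_j(s)$ and $\bar s=\frac12(s+\rho_js)$. Consider
$$\begin{gathered}
W(s),\quad[s,0,0,0],\quad[s,0,0,|d|],\quad[\bar s,|d|,d,|d|],\\
[\bar s,|d|,-d,|d|],\quad[\rho_js,0,0,|d|],\quad[\rho_js,0,0,0],\quad W(\rho_js).
\end{gathered}$$
All eight points lie in $\operatorname{gra}A_n$ by (4.5), and they are semilinear in $s$. The first and last steps are null by (4.1). In the second, fourth and sixth steps, $q$ does not change. In the third and fifth, (4.7) equals $d^2-d^2=0$. ■

### 4.3 The second main result

**Theorem 4.3.1** *For every $n\ge2$, the piecewise polyhedral maximal monotone operator $A_n$ on $\mathbb R^n$ cannot be assembled from finitely many blocks of the following kinds:*

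(a) *monotone linear relations, in any dimension;*

(b) *subdifferentials of convex PLQ functions, in any dimension;*

(c) *piecewise polyhedral maximal monotone operators on $\mathbb R^m$ with $m<n$.*

*Proof.* For $n=2$, blocks of kind (c) are also of kind (b), and Theorem 3.3.1 applies.

Let $n\ge3$, and suppose that $A_n$ is assembled from such blocks $B_1,\dots,B_k$. By Lemma 2.1.6, there are semilinear maps $u_i\colon\operatorname{gra}A_n\to\operatorname{gra}B_i$ with
$$c(z-z')=\sum_ic\big(u_i(z)-u_i(z')\big). \tag{4.8}$$
All summands are nonnegative. Hence each $u_i$ sends null chains to null chains.

*Step 1: quadratic forms attached to the blocks.* Finitely many hyperplanes cut $H$ into open chambers on which all $u_i\circ W$ are affine. Let $\nu$ be the number of chambers. For $s$ in a chamber, let $Q_i(s)$ be the positive semidefinite form $c\circ(u_i\circ W)'$ of that chamber. By (4.6) and (4.8),
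$$\sum_iQ_i(s)=\|\cdot\|^2. \tag{4.9}$$

Apply $u_i$ to a chain from Proposition 4.2.3. Off finitely many further hyperplanes, all its terms are locally affine in $s$. Lemma 2.2.3, used at each step, gives
$$Q_i(\rho s)\circ\rho'=Q_i(s) \tag{4.10}$$
for every move $\rho$ and every such $s$ in its domain.

For a block of kind (c) we have $m\le r+1$. Let $\kappa_i$ and $\Sigma_i$ be given by Proposition 4.1.1. On a chamber where $Q_i$ is positive definite, the preimage under $u_i\circ W$ of a thin polyhedron lies in a hyperplane. Add these countably many hyperplanes to the earlier ones.

The isometries $\rho_0,\dots,\rho_{r+1}$ generate a countable group. We can therefore choose $s^0$ with $\|s^0\|<1$ whose entire orbit under this group avoids all the hyperplanes.

*Step 2: each $Q_i(s^0)$ is a multiple of $\|\cdot\|^2$.* This is trivial if $r=1$. For $2\le j\le r$, the map $R_j=\rho_j\rho_1$ rotates the plane $\operatorname{span}\{e_1,e_j\}$ through $2$ radians and fixes its orthogonal complement. Both reflections preserve the open unit ball, which lies in their domains. By (4.10),
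$$Q_i(R_j^ls^0)=Q_i(s^0)\circ R_j^{-l},\qquad l\ge0.$$
The left side takes finitely many values. Thus the symmetric matrix of $Q_i(s^0)$ commutes with $R_j^l$ for some $l\ge1$.

Since $2l\notin\pi\mathbb Z$, this matrix preserves $\operatorname{ran}(R_j^l-\operatorname{Id})=\operatorname{span}\{e_1,e_j\}$ and is scalar on it. These planes share $e_1$ and span $\mathbb R^r$. Together with (4.9), this gives
$$Q_i(s^0)=\theta_i\|\cdot\|^2,\qquad\theta_i\ge0,\qquad\sum_i\theta_i=1. \tag{4.11}$$
By (4.10), $Q_i(s)=\theta_i\|\cdot\|^2$ at every point reached from $s^0$ by moves and their inverses.

*Step 3: $\theta_i=0$ for blocks of kinds (a) and (b).* Put $\eta^0=(s_2^0,\dots,s_r^0)$. The four semilinear maps
$$t\mapsto u_i\big(L(p_j(t),\eta^0)\big),\qquad j=1,\dots,4,$$
are affine for large $t$. After a common shift of the parameter, they form a spiral in $\operatorname{gra}B_i$ with $\alpha=6$.

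The first of these maps is $t\mapsto u_i(W(2t-\sigma,\eta^0))$. Evaluating $Q_i$ at $s^0+12le_1$ for a large integer $l$ shows that the weight is $4\theta_i$. The block $B_i$ has a PLQ representation, as noted in the proof of Proposition 3.1.1. Theorem 3.2.2 therefore gives $\theta_i=0$.

*Step 4: $\theta_i=0$ for blocks of kind (c).* Suppose that $\theta_i>0$. By the choice of $s^0$, we have $u_i(W(s^0))\notin\Sigma_i$.

For an integer $a\ge0$, let $\beta_a\in[0,12[$ be congruent to $2\sqrt2\,a$ modulo $12$. Since $\rho_{r+1}\rho_1$ is translation by $2\sqrt2\,e_1$, we pass from $s^0+\beta_ae_1$ to $s^0+\beta_{a+1}e_1$ by $\rho_1$, then $\rho_{r+1}$, and then $\rho_0^{-1}$ if needed. All points involved have norm less than $16$, so these moves are defined. Hence the $N^2$ points
$$s^0+(\beta_a+12b)e_1,\qquad a,b\in\{0,\dots,N-1\},$$
are reached from $s^0$ in at most $4N$ moves or inverse moves. They are distinct because $\sqrt2$ is irrational.

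By Proposition 4.2.3, their images under $u_i\circ W$ are joined to $u_i(W(s^0))$ by null chains of length at most $28N$. By Proposition 4.1.1, these images are covered by $56\kappa_iN+1$ totally null sets.

If two of the points, $s\ne s'$, lie in the same chamber, then
$$c\big(u_i(W(s))-u_i(W(s'))\big)=\theta_i\|s-s'\|^2>0.$$
Each totally null set therefore accounts for at most $\nu$ of the points. Thus
$$N^2\le\nu(56\kappa_iN+1),\qquad\forall N,$$
which is false for large $N$.

Steps 3 and 4 show that every $\theta_i$ is zero. This contradicts (4.11). ■

**Corollary 4.3.2** *Let $\mathcal F$ be a family of piecewise polyhedral maximal monotone operators of bounded dimension, for example a finite family. Then some piecewise polyhedral maximal monotone operator cannot be assembled from members of $\mathcal F$, monotone linear relations, and piecewise polyhedral operators of closed proper convex or convex-concave functions.*

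*Proof.* Choose $n\ge2$ larger than every dimension in $\mathcal F$, and combine Theorem 4.3.1 with Remark 2.3.2. ■

## 5 Future work

The following questions remain open here.

- Characterize, in terms of the graph alone, the operators that have a PLQ representation. Theorem 3.2.2 gives only a necessary condition.
- Decide whether every bounded part of a piecewise polyhedral maximal monotone graph lies in $\{h=c\}$ for some convex PLQ function $h\ge c$.
- Find the rate at which the required number of polyhedra grows in Corollary 3.3.3.
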